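# Subspace RIP Without Near-Isometry: A Characterization Through Distances to Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random matrix has the subspace Restricted Isometry Property (subspace RIP) if it nearly preserves the distance between any fixed pair of low-dimensional subspaces. Xu, Li and Gu proved that near-isometry on the sum of the two subspaces is sufficient. We replace their theorem by a two-sided bound that needs only injectivity. We then identify the condition behind subspace RIP: preservation of the distance from one fixed vector to one fixed subspace. Up to scaling, this condition is necessary. It is sufficient, with only constant losses, after stacking two independent such matrices, or when either extreme singular value is controlled. We show that some such proviso is unavoidable. As consequences, a matrix with i.i.d. entries has subspace RIP in dimension $d$ with $O(d)$ rows if and only if its entries are centered with finite nonzero variance, and a sparse matrix has it with $O(d)$ rows and 16 nonzeros per column. In both settings near-isometry can require $d^2$ rows or more.

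## 1 Introduction

This paper asks which random matrices preserve the relative position of two subspaces. We look for a condition that is necessary as well as sufficient, and simple enough to check on examples. We first review what is known.

### 1.1 Background

Guarantees for subspace clustering are commonly stated in terms of the affinity between subspaces [7]. When data are compressed, one therefore needs to know how affinity changes. Li and Gu [2] and Li, Liu and Gu [3] showed that Gaussian matrices nearly preserve it. Xu, Li and Gu [1] found a deterministic explanation: every near-isometry on the sum of the two subspaces does so.

Jiao, Li and Gu [4] extended the conclusion to each principal angle. Deterministic bounds for angles under invertible maps appear in [5] and [6, Section 5.2]. All these results give small distortion in the regime where the matrix is well conditioned on the whole sum.

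Useful matrices fall outside that regime. Heavy tails make the largest singular value diverge. For the standard sparse matrices, near-isometry in dimension $d$ with $O(d)$ rows is known with $O(\log d)$ nonzeros per column [14]. At constant sparsity, even the smallest singular value tends to zero [15, 16].

### 1.2 Our Contribution

Theorem 2 bounds the change of affinity under any injective matrix. It contains the main theorem of [1], and replaces the condition number by a weighted average of eigenvalue ratios.

Theorem 3 is the characterization. It reduces subspace RIP for arbitrary pairs to a statement about one vector and one subspace. It assumes no moments, and its constants do not depend on any dimension.

We apply it to two families. For i.i.d. entries, [1] treats $L$ subspaces using more than four moments and $\mathrm{poly}(1/\varepsilon)Ld$ rows. We show that two moments are necessary and sufficient, and that $L$ enters only through an additive term. For sparse matrices, we obtain a sparsity independent of $d$.

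### 1.3 Notations and Conventions

The letters $c,C$ denote positive universal constants whose values may change; a subscript indicates dependence on a parameter. The matrix $\Phi$ is $n\times N$, with $N\ge3$. We write $P_{\mathcal X}$ for the orthogonal projection onto $\mathcal X$ and $\preceq$ for the semidefinite order.

If $U$ is an orthonormal basis of $\mathcal X$, we call $G=U^{\rm T}\Phi^{\rm T}\Phi U$ the *Gram matrix* of $\Phi$ on $\mathcal X$. Vectors and operators on $\mathcal X$ are written in this basis. The *stack* of $k$ matrices is their vertical concatenation divided by $\sqrt k$.

### 1.4 Organization

Section 2 gives the definitions and the theorem of [1]. Section 3 states our results, Section 4 applies them, and Section 5 proves them. Sections 6 and 7 contain discussion and conclusions. Two appendices prove the estimates used in the examples.

## 2 Preliminaries

Let $\mathcal X_1,\mathcal X_2$ have dimensions $1\le d_1\le d_2$ and ordered principal angles $\theta_k$.

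**Definition 1.** Their *affinity* is $\mathrm{aff}_{\mathcal X}=\sqrt{\mathrm{tr}(P_{\mathcal X_1}P_{\mathcal X_2})}$. We put
$$\Delta_{\mathcal X}=d_1-\mathrm{aff}_{\mathcal X}^2=\sum_k\sin^2\theta_k .$$

The nonzero singular values of $(I-P_{\mathcal X_2})P_{\mathcal X_1}$ are the nonzero $\sin\theta_k$. When $\Phi$ is injective on both subspaces, we define $\mathrm{aff}_{\mathcal Y}$, $\Delta_{\mathcal Y}$ and angles $\psi_k$ in the same way for $\mathcal Y_i=\Phi\mathcal X_i$.

**Definition 2.** A random matrix $\Phi$ has *subspace RIP*, written $\mathrm{RIP}(d,\varepsilon,\eta)$, if the following holds for each fixed pair with $d_2\le d$. With probability at least $1-\eta$, the matrix is injective on both subspaces and
$$|\mathrm{aff}_{\mathcal Y}^2-\mathrm{aff}_{\mathcal X}^2|=|\Delta_{\mathcal Y}-\Delta_{\mathcal X}|\le\varepsilon\Delta_{\mathcal X}.\tag{1}$$

The squared projection Frobenius-norm distance $\frac12\|P_{\mathcal X_1}-P_{\mathcal X_2}\|_F^2$ equals $\Delta_{\mathcal X}+(d_2-d_1)/2$, so (1) preserves it within a factor $1\pm\varepsilon$. For all pairs among $L$ subspaces, the failure probability is at most $L^2\eta$.

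We use three classical inequalities.

- *Mirsky:* the $\ell_2$ (respectively $\ell_1$) distance between the ordered singular values of two matrices is at most the Frobenius (respectively nuclear) norm of their difference.
- *Bonami:* a polynomial $Y$ of degree two in independent random signs satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$.
- *McDiarmid:* if changing the $j$-th of several independent variables changes $f$ by at most $c_j$, then $\mathbb P(f\ge\mathbb Ef+r)\le\exp(-2r^2/\sum c_j^2)$.

The result to be improved is the following.

**Theorem 1** (Xu, Li and Gu [1]). Let $\mathcal X_1,\mathcal X_2\subseteq\mathcal X$ and $0<\delta<1/4$. If the Gram matrix on $\mathcal X$ has all its eigenvalues in $(1-\delta,1+\delta)$, then (1) holds with $\varepsilon=C\delta$.

## 3 Main Theorem

We begin with the deterministic statement. The case $\mathcal X_1\subseteq\mathcal X_2$ is trivial and is excluded.

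**Theorem 2.** Let $\mathcal X_1,\mathcal X_2\subseteq\mathcal X$, and let $\Phi$ be injective on $\mathcal X$ with Gram matrix $G$. Put
$$T=(I-P_{\mathcal X_2})P_{\mathcal X_1},\qquad\rho_\pm=\frac{\|G^{\pm1/2}\,T\,G^{\mp1/2}\|_F^2}{\|T\|_F^2}.$$
Then
$$\frac1{\rho_-}\le\frac{\Delta_{\mathcal Y}}{\Delta_{\mathcal X}}\le\rho_+ \tag{2}$$
and
$$\sum_k(\sin\psi_k-\sin\theta_k)^2\le4(\rho_++\rho_--2)\,\Delta_{\mathcal X}.\tag{3}$$

*Remark 1.* In an eigenbasis of $G$, with eigenvalues $g_i$,
$$\rho_\pm=\sum_{i,j}\frac{T_{ij}^2}{\|T\|_F^2}\Big(\frac{g_i}{g_j}\Big)^{\pm1}.\tag{4}$$
Bounding this average by the largest ratio gives Theorem 1 with $\varepsilon=2\delta/(1-\delta)$, for every $\delta<1$. The average can be close to one even when the largest ratio is huge.

For random matrices, the next condition controls this average.

**Definition 3.** A random matrix has the *distance property* $\mathrm{DP}(d,\varepsilon,\eta)$ if, for each fixed subspace $\mathcal Z$ of dimension at most $d$ and each fixed unit vector $z\perp\mathcal Z$, with probability at least $1-\eta$,
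$$(1+\varepsilon)^{-1}\le\mathrm{dist}^2(\Phi z,\Phi\mathcal Z)\le\|\Phi z\|^2\le1+\varepsilon.\tag{5}$$

**Theorem 3.** Let $0<\varepsilon\le1$.

1. If $\Phi$ has $\mathrm{RIP}(d,\varepsilon,\eta)$ and $\varepsilon\le1/7$, then $\Phi/\|\Phi e_1\|$ has $\mathrm{DP}(d,4\varepsilon,5\eta)$. The quotient is read as zero when $\Phi e_1=0$.
2. If two independent matrices have $\mathrm{DP}(2d,\varepsilon,\eta)$, then their stack has $\mathrm{RIP}(d,26\varepsilon,2600\eta)$.
3. Let $\Phi$ have $\mathrm{DP}(2d,\varepsilon,\eta)$ and let $K\ge1$. Suppose that on each fixed subspace of dimension at most $2d$, with probability at least $1-\eta$, either $G\preceq KI$ or $G\succeq K^{-1}I$. Then $\Phi$ has $\mathrm{RIP}(d,6K\varepsilon,651\eta)$.
4. For each $d\ge2$ there are a random $2d\times2d$ matrix with $\mathrm{DP}(2d,\varepsilon,4e^{-\varepsilon d^{1/3}/2})$ and two fixed $d$-dimensional subspaces such that $\Delta_{\mathcal X}\le d^{-1/3}$, while $\Delta_{\mathcal Y}\ge1/2$ for every outcome.

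*Remark 2.* Parts 1 and 2 make the two properties equivalent up to scaling, universal constants and a doubling of the rows. Part 3 removes the doubling under a one-sided bound at any constant level. Part 4 shows that one cannot drop both provisos.

*Remark 3.* Parts 2 and 3 are proved by bounding $\rho_\pm$. By (3), the whole vector of sines is therefore preserved in $\ell_2$ on the same event.

## 4 Random Matrices and Distances to Subspaces

In each example a lemma verifies the distance property or its main ingredient, and Theorem 3 gives subspace RIP. Throughout, $\varepsilon,\eta\in(0,1)$.

### 4.1 Example: Heavy-Tailed Distributions

Let the entries of $\sqrt n\,\Phi$ be independent copies of a random variable $\xi$ that is not almost surely zero.

**Lemma 1.** Suppose $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. If $n\ge C_\xi d/\varepsilon+n_0(\xi,\varepsilon,\eta)$, then $\Phi$ has $\mathrm{DP}(d,\varepsilon,\eta)$. Moreover, on each fixed subspace of dimension at most $d$, we have $G\succeq I/2$ with probability at least $1-\eta$.

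The proof is in Section 8.

**Corollary 1.** If $\xi$ is centered with finite variance, then for every $N$ the matrix $\Phi$ has $\mathrm{RIP}(d,\varepsilon,\eta)$ whenever
$$n\ge C_\xi d/\varepsilon+n_0(\xi,\varepsilon,\eta).$$
For any other $\xi$, no fixed $n$ gives even $\mathrm{RIP}(1,1/7,1/10)$ for all $N$.

*Proof.* Subspace RIP is invariant under scaling. The first assertion therefore follows from Lemma 1 and Theorem 3(3) with $K=2$.

Conversely, suppose a fixed $n$ works for all $N$. Apply Theorem 3(1) to $z=N^{-1/2}(1,\dots,1)$. It gives $\|\Phi z\|\le2\|\Phi e_1\|$ with probability at least $1/2$. The law of $\|\Phi e_1\|$ does not depend on $N$. Hence, for some $B$, the sum $S_N$ of $N$ copies of $\xi$ satisfies
$$\mathbb P(|S_N|\le B\sqrt N)\ge1/4\quad\text{for all }N\ge3.\tag{6}$$

Let $f$ be the characteristic function of $\xi$. If $\mathbb E\xi^2=\infty$, Fatou's lemma applied to the symmetrization of $\xi$ gives $(1-|f(t)|^2)/t^2\to\infty$ as $t\to0$. For a standard Gaussian $g$, dominated convergence then yields
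$$\mathbb Ee^{-S_N^2/(2N)}=\mathbb Ef(g/\sqrt N)^N\to0,$$
contradicting (6). So the variance is finite. By (6) and the law of large numbers, the mean is zero. ∎

*Remark 4.* Theorem 1 cannot give this result. Suppose $\xi$ has unit variance and $\mathbb P(|\xi|>t)\asymp t^{-p}$, with $2<p<4$. Suppose a multiple of $\Phi$ satisfies its hypothesis on $\mathrm{span}(e_1,\dots,e_d)$ with probability $1/2$. Since $\mathbb P(\|\Phi e_1\|^2\le4)\ge3/4$, all $nd$ relevant copies of $\xi$ satisfy $\xi^2\le7n$ with probability at least $1/4$. This forces $n\ge c_\xi d^{2/(p-2)}$, and the exponent is unbounded as $p\downarrow2$.

### 4.2 Example: Sparse Matrices

Divide $n=sm$ rows into $s$ blocks of height $m$. In each column and each block, put $\pm s^{-1/2}$ in one position. All signs and positions are uniform and independent. This is the block construction of Kane and Nelson [13], also called SparseStack [10].

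Distinct unordered pairs of columns have uncorrelated inner products, each of mean zero and variance $1/n$. Expanding squares gives, for a unit vector $z$ in a $d$-dimensional subspace,
$$\mathbb E(\|\Phi z\|^2-1)^2\le\frac2n,\qquad\mathbb E\|(G-I)z\|^2\le\frac{d+1}n.\tag{7}$$

**Lemma 2.** Let $s=8$, $\dim\mathcal Z\le d$, and let $z\perp\mathcal Z$ be a unit vector. Then
$$\mathbb E\min\{1,\|P_{\Phi\mathcal Z}\Phi z\|^2\}\le Cd/n.$$

The proof is in Section 9.

**Corollary 2.**

1. If $s=16$ and $n\ge C\eta^{-1}(d/\varepsilon+1/\varepsilon^2)$, then $\Phi$ has $\mathrm{RIP}(d,\varepsilon,\eta)$.
2. If $16$ divides $s$ and $m\ge C(d/\varepsilon+1/\varepsilon^2)$, then $\Phi$ has $\mathrm{RIP}(d,\varepsilon,Ce^{-c\varepsilon s})$.

In particular, $O(\varepsilon^{-1}\log(L/\eta))$ nonzeros per column suffice for $L$ subspaces of any dimension $d$, with a number of rows linear in $d$.

*Proof.* The matrix is a stack of two independent halves. By Theorem 3(2), it suffices to prove the distance property for a half $\Psi$ and adjust constants. Part 1 follows from Lemma 2, (7) and Markov's inequality, since
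$$\mathrm{dist}^2(\Psi z,\Psi\mathcal Z)=\|\Psi z\|^2-\|P_{\Psi\mathcal Z}\Psi z\|^2 .$$

For part 2, write $\Psi$ as a stack of $k=s/16$ independent matrices $\Psi_l$ of sparsity 8. Put $h_l=\mathrm{dist}^2(\Psi_lz,\Psi_l\mathcal Z)$. Minimizing separately in each $\Psi_l$ gives
$$\mathrm{dist}^2(\Psi z,\Psi\mathcal Z)\ge k^{-1}\sum_lh_l .$$
The variables $(1-h_l)_+$ lie in $[0,1]$ and have mean at most $C(d/m+m^{-1/2})\le\varepsilon/4$. By Chernoff's bound, their average exceeds $\varepsilon/2$ with probability at most $e^{-\varepsilon k/12}$. This gives the lower bound in (5).

For the upper bound, let $S$ be one block rescaled to have entries $\pm1$, and put $Y=\|Sz\|^2-1\ge-1$. Then $\mathbb EY=0$ and $\mathbb EY^2\le2/m$. Given the positions, the coordinates of $Sz$ are independent Rademacher sums whose variances add to one. Hence $\mathbb Ee^{Y/3}\le\sqrt3$. Cauchy–Schwarz gives
$$\mathbb Ee^{Y/8}\le1+\mathbb E\big[Y^2e^{|Y|/8}\big]\le1+Cm^{-1/2}\le e^{\varepsilon/16}.$$
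Averaging the $8k$ blocks, we obtain $\mathbb P(\|\Psi z\|^2>1+\varepsilon)\le e^{-\varepsilon k/2}$. ∎

*Remark 5.* If $m\ll d^2$, two of the first $d$ columns very likely share a row in the first block. With conditional probability at least $1/2$, their inner product then has modulus at least $1/s$. So for $s=16$ and $\delta\le1/16$, the hypothesis of Theorem 1 needs $\Omega(d^2)$ rows to hold with probability $3/4$.

## 5 Proof of Theorems 2 and 3

### 5.1 The Deterministic Bound

By polar decomposition, we may replace $\Phi$ by $B=G^{1/2}$ acting on $\mathcal X$. Write $P_i,Q_i$ for the projections onto $\mathcal X_i$ and $B\mathcal X_i$. Put $T_{\mathcal Y}=(I-Q_2)Q_1$ and $\widetilde T=BTB^{-1}$.

We have $P_1B^{-1}Q_1=B^{-1}Q_1$ and $(I-Q_2)BP_2=0$. This gives the first identity below. Exchanging the two pairs of subspaces gives the second:
$$T_{\mathcal Y}=(I-Q_2)\widetilde TQ_1,\qquad T=(I-P_2)B^{-1}T_{\mathcal Y}BP_1 .$$
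The first shows that each singular value of $T_{\mathcal Y}$ is at most the corresponding one of $\widetilde T$. This proves the upper bound in (2). The second gives
$$\|T\|_F^2=\langle T,B^{-1}T_{\mathcal Y}B\rangle=\langle B^{-1}TB,T_{\mathcal Y}\rangle\le\|B^{-1}TB\|_F\|T_{\mathcal Y}\|_F,$$
which is the lower bound.

Let $\sigma(\cdot)$ denote the vector of singular values, and put $r=\rho_++\rho_--2$. Since $(\sqrt t-1)^2\le t+t^{-1}-2$, Mirsky's inequality and (4) give
$$\|\sigma(\widetilde T)-\sigma(T)\|^2\le\|\widetilde T-T\|_F^2\le r\Delta_{\mathcal X}.$$
Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, we also have
$$\|\sigma(\widetilde T)-\sigma(T_{\mathcal Y})\|^2\le(\rho_+-1/\rho_-)\Delta_{\mathcal X}\le r\Delta_{\mathcal X}.$$
The triangle inequality proves (3). ∎

### 5.2 Some First Consequences of the Distance Property

For $W\succeq0$, call $G$ *$\varepsilon$-balanced at $W$* if $G$ is positive definite and
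$$\mathrm{tr}(WG)\le(1+\varepsilon)\,\mathrm{tr}\,W,\qquad\mathrm{tr}(WG^{-1})\le(1+\varepsilon)\,\mathrm{tr}\,W.$$
With $H(t)=t+t^{-1}-2\ge0$, this implies
$$\mathrm{tr}(WH(G))\le2\varepsilon\,\mathrm{tr}\,W.\tag{8}$$

**Lemma 3.** Suppose $\Phi$ has $\mathrm{DP}(k,\varepsilon,\eta)$ and $\dim\mathcal X\le k$. For each fixed $W\succeq0$ on $\mathcal X$, the Gram matrix is $\varepsilon$-balanced at $W$ with probability at least $1-325\eta$.

*Proof.* For a unit vector $z\in\mathcal X$, take $\mathcal Z=\mathcal X\cap z^\perp$. Then
$$\mathrm{dist}^2(\Phi z,\Phi\mathcal Z)=\min\{v^{\rm T}Gv:\langle v,z\rangle=1\}.$$
If $G$ is singular, this is zero for almost every $z$. By Fubini's theorem, $G$ is singular with probability at most $\eta$. Otherwise the minimum is $1/(z^{\rm T}G^{-1}z)$, and (5) says that $z^{\rm T}G^{\pm1}z\le1+\varepsilon$.

We may assume $\mathrm{tr}\,W=1$. Write $W=\sum w_iv_iv_i^{\rm T}$ with orthonormal $v_i$. Take the unit vector $z=\sum\epsilon_i\sqrt{w_i}\,v_i$, with random signs $\epsilon_i$ independent of $\Phi$.

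For a fixed symmetric $S$, the variable $Y=z^{\rm T}Sz-\mathrm{tr}(WS)$ is centered and has degree two. If it is not identically zero, Hölder's and Bonami's inequalities give
$$\tfrac19\|Y\|_2\le\mathbb E|Y|=2\mathbb EY_+\le2\|Y\|_2\,\mathbb P(Y>0)^{1/2}.$$
In all cases $\mathbb P(Y\ge0)\ge1/324$.

If $G$ is invertible but not balanced at $W$, apply this with $S=G$ or $S=G^{-1}$. Then (5) fails for at least a $1/324$ fraction of the signs. By Fubini's theorem, such $G$ have probability at most $324\eta$. ∎

**Proposition 1.** Suppose $G$ is $\varepsilon$-balanced at $TT^{\rm T}$ and at $T^{\rm T}T$. If $G\preceq KI$ or $G^{-1}\preceq KI$, where $K\ge1$, then $\rho_\pm\le1+6K\varepsilon$.

*Proof.* Transposing $T$ exchanges $\rho_+$ and $\rho_-$, and so does inverting $G$. It therefore suffices to bound $\rho_+$ when $G\preceq KI$. For $g,g'\in(0,K]$, the identity $(t-1)^2=tH(t)$ gives
$$\begin{aligned}\frac g{g'}&=g+\frac1{g'}-1+(g-1)(1-g')+(g-1)H(g')\\&\le g+\frac1{g'}-1+\frac K2H(g)+\frac{3K}2H(g').\end{aligned}$$
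Average this with the weights in (4). By balancedness and (8), $\rho_+\le1+2\varepsilon+4K\varepsilon$. ∎

### 5.3 Sufficiency

Take $\mathcal X=\mathcal X_1+\mathcal X_2$. Part 3 follows from two applications of Lemma 3, Proposition 1 and (2).

For part 2 we have $G=(G_1+G_2)/2$, with independent $G_1,G_2$. For $\{i,j\}=\{1,2\}$, require $G_i$ to be $\varepsilon$-balanced at
$$TT^{\rm T},\qquad T^{\rm T}T,\qquad TG_j^{-1}T^{\rm T},\qquad T^{\rm T}G_j^{-1}T.$$
For the last two, apply Lemma 3 conditionally on an invertible $G_j$. All eight requirements hold with probability at least $1-2600\eta$.

By functional calculus, split $G_i=G_i'+J_i$, where $G_i'=\min(G_i,2)$ and $J_i=(G_i-2)_+$. Scalar inequalities give
$$J_i\preceq H(G_i),\qquad(G_i')^{-1}\preceq G_i^{-1}+J_i/4.$$
Put $G'=(G_1'+G_2')/2\preceq2I$. By (8) and convexity of the matrix inverse, $G'$ is $\frac32\varepsilon$-balanced at $TT^{\rm T}$ and $T^{\rm T}T$.

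Now $G^{-1}\preceq(G')^{-1}$ and $G^{-1}\preceq2G_j^{-1}$. Therefore
$$\begin{aligned}\rho_+\Delta_{\mathcal X}&=\mathrm{tr}(GTG^{-1}T^{\rm T})\\&\le\mathrm{tr}(G'T(G')^{-1}T^{\rm T})+\mathrm{tr}(J_1TG_2^{-1}T^{\rm T})+\mathrm{tr}(J_2TG_1^{-1}T^{\rm T}).\end{aligned}$$
The first term is at most $(1+18\varepsilon)\Delta_{\mathcal X}$ by Proposition 1. By (8), each other term is at most $2\varepsilon(1+\varepsilon)\Delta_{\mathcal X}\le4\varepsilon\Delta_{\mathcal X}$. So $\rho_+\le1+26\varepsilon$. Transposing $T$ gives the same bound for $\rho_-$, and (2) completes the proof. ∎

### 5.4 Necessity

Let $x,y$ be orthonormal and put $A=\|\Phi x\|^2\|\Phi y\|^2-\langle\Phi x,\Phi y\rangle^2$. For the lines through $x$ and $x+ty$,
$$\frac{\Delta_{\mathcal Y}}{\Delta_{\mathcal X}}=\frac{(1+t^2)A}{\|\Phi x\|^2\|\Phi(x+ty)\|^2}.$$
With probability at least $1-\eta$, the event in Definition 2 occurs for infinitely many $t\in\{1,\frac12,\frac13,\dots\}$. Then $\Phi x\ne0$ and $A/\|\Phi x\|^4\in[1-\varepsilon,1+\varepsilon]$.

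Put $\kappa=(1+\varepsilon)/(1-\varepsilon)$. Exchanging $x$ and $y$ shows that $\|\Phi x\|^4/\|\Phi y\|^4\in[\kappa^{-1},\kappa]$ with probability at least $1-2\eta$.

Given a unit vector $z$, choose $y$ orthogonal to both $z$ and $e_1$. With probability at least $1-4\eta$ we obtain
$$\kappa^{-1}\le\|\Phi z\|^2/\|\Phi e_1\|^2\le\kappa.$$
If $\mathcal Z\ne\{0\}$, apply (1) to $\mathrm{span}(z)$ and $\mathcal Z$. This gives $\mathrm{dist}^2(\Phi z,\Phi\mathcal Z)\ge(1-\varepsilon)\|\Phi z\|^2$ with probability at least $1-\eta$. Finally, $\kappa/(1-\varepsilon)\le1+4\varepsilon$ for $\varepsilon\le1/7$. This proves part 1. ∎

### 5.5 One Copy Is Not Enough

Let $\kappa=d^{2/3}$, and let $a$ be uniform on $\{\pm d^{-1/2}\}^d$. Put $u=(a,0)$ and $v=(0,a)$. Let $\Phi$ multiply $u$ by $\kappa^{-1/2}$ and $v$ by $\kappa^{1/2}$, and fix their orthogonal complement. For a unit vector $z\perp\mathcal Z$,
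$$\|\Phi z\|^2\le1+\kappa\langle v,z\rangle^2,\qquad\mathrm{dist}^2(\Phi z,\Phi\mathcal Z)\ge\frac1{\|\Phi^{-1}z\|^2}\ge\frac1{1+\kappa\langle u,z\rangle^2}.$$
Hoeffding's inequality gives the stated distance property.

Take $\mathcal X_1=\{(x,0):x\in\mathbb R^d\}$ and $\mathcal X_2=\{(x,x/\kappa):x\in\mathbb R^d\}$. Then $\Delta_{\mathcal X}\le d/\kappa^2=d^{-1/3}$. Both subspaces split along $\mathrm{span}(u,v)$ and its complement. In that plane their images are the lines through $u$ and $u+v$. Hence $\Delta_{\mathcal Y}\ge1/2$, proving part 4. ∎

## 6 Discussions

The proof in [1] orthogonalizes the image of a basis and bounds each error by the near-isometry constant. Ours averages first. The only remaining obstruction is a strongly contracted direction that $T$ links to a strongly expanded one. Section 5.5 constructs this situation, and independence rules it out in Section 5.3.

Several ideas come from earlier work.

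- Preservation of distances to subspaces was studied by Magen [8] and underlies sketched regression [9].
- Inverse Gram matrices of sketches are studied in [11]. One-sided spectral hypotheses are developed in [10].
- An equivalence that needs extra randomness in one direction has a precedent in the theorem of Krahmer and Ward [12] on sparse RIP.
- The fourth-moment argument in Lemma 3 is standard; see [19].
- The lower singular value bound in Lemma 1 is of a known type [17, 18].
- Section 9 uses the leave-one-out resolvent method. The term "frozen" is borrowed from work on ranks of sparse matrices [20].

Our results have two limitations. They control the sines in $\ell_2$, whereas [4] controls each angle under a stronger hypothesis. We also do not claim that the sparsity 16 or the row count in Corollary 2(2) is optimal.

## 7 Conclusion

Near-isometry can require an arbitrarily large power of $d$ in the number of rows while subspace RIP requires only $O(d)$. In the sense of Theorem 3, the property that governs subspace RIP is preservation of the distance from a vector to a subspace. This determines which i.i.d. ensembles have subspace RIP and extends it to matrices of constant column sparsity.

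## 8 Appendix: Random Matrices With Heavy-Tailed Distributions

*Proof of Lemma 1.* Given $\delta\in(0,1)$, choose $B$ so that
$$\xi'=\xi1_{|\xi|\le B}-\mathbb E[\xi1_{|\xi|\le B}],\qquad\xi''=\xi-\xi'$$
satisfy $\mathbb E\xi''^2\le\delta^2$. Split $\Phi=\Phi'+\Phi''$ and each unnormalized row $x=x'+x''$ accordingly. For every unit vector $z$,
$$\mathbb E\langle x'',z\rangle^2\le\delta^2,\qquad\mathbb E\langle x',z\rangle^8\le C_B.$$
Since $\delta$ is arbitrary, the variables $\langle x,z\rangle^2$ are uniformly integrable over all $N$ and $z$. Fix $t=t(\xi)$ with $\mathbb E\min\{\langle x,z\rangle^2,t^2\}\ge3/4$ for all unit $z$.

Consider the empirical mean of this truncated square over the rows. By symmetrization and contraction, its largest deviation over the unit sphere of a $d$-dimensional subspace has expectation at most $8t\sqrt{d/n}$. If $n\ge C_\xi d$, McDiarmid's inequality gives $G\succeq I/2$ except with probability $e^{-n/(32t^4)}$.

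Let $U$ be an orthonormal basis of $\mathcal Z$, and let $z\perp\mathcal Z$ be a unit vector. On this event,
$$\|P_{\Phi\mathcal Z}\Phi z\|\le\|\Phi''z\|+\sqrt2\,(\|S'\|+\|S''\|),$$
where $S'=U^{\rm T}\Phi'^{\rm T}\Phi'z$ and $S''=U^{\rm T}\Phi''^{\rm T}\Phi'z$. Each is an average of $n$ i.i.d. vectors, centered because $U^{\rm T}z=0$.

For $\bullet\in\{{}',{}''\}$ and a unit vector $u\perp z$, expansion gives
$$\mathbb E\langle x^\bullet,u\rangle^2\langle x',z\rangle^2\le\mathbb E(\xi^\bullet)^2\Big(1+4B^2\sum_ju_j^2z_j^2\Big).$$
Summing over the columns of $U$ yields
$$\mathbb E\|S'\|^2\le\frac{d+4B^2}n,\qquad\mathbb E\|S''\|^2\le\delta^2\,\frac{d+4B^2}n.$$
A summand $V=\langle x',z\rangle U^{\rm T}x'$ of $S'$ has $\mathbb E\|V\|^4\le C_Bd^2$ and covariance at most $C_BI$. Separating diagonal and off-diagonal terms gives
$$\mathrm{Var}\,\|S'\|^2\le C_B(d^2/n^3+d/n^2)\le C_B/n.$$

Let $n\ge C_\xi d$ be large in terms of $\xi$ and $\delta$. By Markov's and Chebyshev's inequalities, the following all hold with probability at least $1-5\delta$:
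$$G\succeq I/2,\quad\|\Phi''z\|^2\le\delta,\quad\|S''\|^2\le\delta,\quad\|S'\|^2\le d/n+\delta,\quad\big|\|\Phi'z\|-1\big|\le2\delta.$$
Thus $|\|\Phi z\|-1|\le3\sqrt\delta$ and $\|P_{\Phi\mathcal Z}\Phi z\|\le\sqrt{2d/n}+4\sqrt\delta$. Taking $\delta=\min\{\eta/5,c\varepsilon^2\}$ and $n\ge Cd/\varepsilon$ gives (5). ∎

## 9 Appendix: Sparse Matrices

We prove Lemma 2. After increasing $d$ by one, we work with subspaces $\mathcal X$ of dimension at most $d$. We may assume $n\ge C_0d$ for a large universal $C_0$, since otherwise the lemma is trivial.

Let $\phi_j$ be the columns of $\Phi$, and let $u_j^{\rm T}$ be the rows of an orthonormal basis $U$ of $\mathcal X$. Zero rows are omitted from all sums. Then
$$M:=\Phi U=\sum_j\phi_ju_j^{\rm T},\qquad\sum_ju_ju_j^{\rm T}=I,\qquad\sum_j\|u_j\|^2\le d.$$
Removing the $j$-th summand leaves a matrix with range $\Phi\mathcal X^{(j)}$, where $\mathcal X^{(j)}$ is $\mathcal X$ with its $j$-th coordinate set to zero. This range is independent of $\phi_j$.

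We first compute the effect of one column. We then show that a column is rarely close to the range of the remaining sum, and finally add up the contributions.

### 9.1 Removing One Column

Let $M=M_0+\phi u^{\rm T}$, with $\|\phi\|\le1$ and $0<\|u\|\le1$. For $0<\lambda\le1$, put
$$R=(M^{\rm T}M+\lambda I)^{-1},\qquad R_0=(M_0^{\rm T}M_0+\lambda I)^{-1},\qquad B=M_0R_0M_0^{\rm T}.$$
Define
$$a=u^{\rm T}R_0u,\quad b=\phi^{\rm T}M_0R_0u,\quad q=\|\phi\|^2-\phi^{\rm T}B\phi,\quad\Lambda=(1+b)^2+aq,$$
and set $\alpha=a/(1+a)$, $\beta=b^2/a$, $\hat q=\max\{q,\lambda\}$.

Since $0\preceq B\preceq P_{\mathrm{range}\,M_0}$, we have $\mathrm{tr}\,B\le d$ and $q\ge\mathrm{dist}^2(\phi,\mathrm{range}\,M_0)$. Cauchy–Schwarz gives $\beta\le\phi^{\rm T}B\phi\le1-q$. Also $\|M_0R_0u\|^2\le a$.

For a vector $x$, put
$$t=u^{\rm T}R_0x,\qquad h=M_0R_0(x-tu/a),\qquad\zeta=\langle\phi,h\rangle,\qquad\omega=t/(1+a),$$
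and let $w=u^{\rm T}Rx$ and $p=\phi^{\rm T}MRx$. A subscript $\pm$ means that $\phi$ is replaced by $\pm\phi$. A bar denotes the average over these two choices.

**Lemma 4.** We have
$$\alpha/2\le u^{\rm T}Ru\le5\alpha/\hat q,\qquad\overline{\phi^{\rm T}MRu}\ge q^2\alpha/4-\beta\|u\|^2/\lambda,\tag{9}$$
$$\omega^2\le4\overline{w^2},\qquad\alpha\|h\|^2\le2(u^{\rm T}Ru)(x^{\rm T}Rx).\tag{10}$$
If $\|\phi\|=1$, then also
$$\overline{w^2-wp}\le205\,\hat q^{-2}\,\Gamma,\qquad\Gamma:=\phi^{\rm T}(\omega^2B+\alpha hh^{\rm T})\phi.\tag{11}$$

*Proof.* The equation defining $Rx$ can be written as $Rx=R_0(x-wM_0^{\rm T}\phi-pu)$. Multiplying by $u^{\rm T}$ and by $\phi^{\rm T}M_0$ gives
$$(1+b)w+ap=t,\qquad(1+b)p-qw=\zeta+tb/a.$$
Hence
$$\Lambda w=t-a\zeta,\qquad p=(q+\beta)w+\zeta+bw/a.\tag{12}$$
Taking $x=u$ shows that $\Lambda>0$ and $a/\Lambda=u^{\rm T}Ru\le\|u\|^2/\lambda$.

We claim that
$$\hat q(1+a)/5\le\Lambda_\pm\le2(1+a),\qquad\max\Lambda_\pm\ge1.\tag{13}$$
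The last inequality is immediate, and the upper bound follows from $b^2\le a(1-q)$. Next, $1+a\le2(1+b)^2+3a$ gives $q(1+a)\le3\Lambda$. Finally $\Lambda\ge\lambda a$, and $\Lambda\ge1/4$ when $a\le1/4$. These give $\Lambda\ge\lambda(1+a)/5$.

The first part of (9) follows. For the second, (12) with $x=u$ gives
$$\overline{\phi^{\rm T}MRu}=\frac{(b^2+aq)^2+aq-b^2}{\Lambda_+\Lambda_-}\ge\frac{aq(1+aq)}{4(1+a)^2}-\frac{\beta a}{\Lambda_*},$$
where $\Lambda_*=\min\Lambda_\pm$. Now use $1+aq\ge q(1+a)$ and $a/\Lambda_*\le\|u\|^2/\lambda$.

The identity $\Lambda_+w_++\Lambda_-w_-=2t$ gives $|\omega|\le|w_+|+|w_-|$. Next put $\tilde x=x-tu/a$ and $v=R_0\tilde x$. Then $v\perp u$, so $Mv=M_0v$ and
$$\|h\|^2\le\tilde x^{\rm T}R_0\tilde x=2\langle x,v\rangle-v^{\rm T}R^{-1}v\le x^{\rm T}Rx.$$
This proves (10).

For (11), use (12) to write
$$w^2-wp=(1-q-\beta)w^2-\zeta w-bw^2/a,\qquad w_\pm=(t\mp a\zeta)/\Lambda_\pm.$$
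Since $\Lambda_+-\Lambda_-=4b$, (13) gives
$$|\Lambda_+^{-1}-\Lambda_-^{-1}|\le4|b|/\Lambda_*^2,\qquad|\Lambda_+^{-2}-\Lambda_-^{-2}|\le8|b|/\Lambda_*^2.$$
The sign averages of the three terms are therefore at most
$$\frac{2(1-q)(t^2+a^2\zeta^2)}{\Lambda_*^2},\qquad\frac{2|bt\zeta|}{\Lambda_*^2}+\frac{a\zeta^2}{\Lambda_*},\qquad\frac{4\beta(t^2+a^2\zeta^2)+2|bt\zeta|}{\Lambda_*^2}.$$
Here $\Gamma=(1-q)\omega^2+\alpha\zeta^2$ and $2|bt\zeta|\le\beta t^2+a\zeta^2\le(1+a)^2\Gamma$. The sum is thus at most $8(1+a)^2\Gamma/\Lambda_*^2+(1+a)\Gamma/\Lambda_*$. Applying (13) proves (11). ∎

### 9.2 The Range Is Far From Most Coordinate Vectors

Call $i$ *$\tau$-frozen* for a subspace $\mathcal V\subseteq\mathbb R^n$ if $\mathrm{dist}^2(e_i,\mathcal V)<\tau^3$. Call $\mathcal V$ *$\tau$-spread* if at most $3\tau n$ indices are $\tau$-frozen.

**Lemma 5.** Let $n^{-1/7}\le\tau\le1$, and let $\mathcal V$ be a fixed $\tau$-spread subspace. Let $\phi$ be a random column with positions $i_1,\dots,i_8$. For each $k$,
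$$\mathbb P\big(\mathrm{dist}^2(\phi,\mathcal V)<\tau^3/32\ \big|\ i_k\big)\le C\tau^7.$$

*Proof.* Put $P=I-P_{\mathcal V}$ and $\gamma=\tau^3$. Join distinct indices $i,i'$ if, in one of the two orders, $P_{ii}\ge\gamma$ and $|P_{ii'}|\ge P_{ii}/16$. Since $\sum_{i'}P_{ii'}^2=P_{ii}\le1$, this graph has degrees at most $256/\gamma^2$ and at most $256n/\gamma$ edges.

Suppose $\|P\phi\|^2<\gamma/32$ and $i_l$ is not frozen. Then $|\langle Pe_{i_l},\sqrt8\,\phi\rangle|\le P_{i_li_l}/2$. Hence $\sum_{l'\ne l}|P_{i_li_{l'}}|\ge P_{i_li_l}/2$, so $i_l$ is joined to another position. Thus there is a forest on $\{1,\dots,8\}$ whose edges map to graph edges and whose isolated vertices map to frozen indices.

Fix one of the finitely many forests. Its components involve independent positions.

- Attaching a vertex to a known position has probability at most $C/(\gamma^2n)\le C\tau$.
- An isolated vertex other than $k$ is frozen with probability at most $C\tau$.
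- The first edge of a component not containing $k$ has probability at most $C/(\gamma n)\le C\tau^2$.

So each of the seven vertices other than $k$ contributes a factor $C\tau$. ∎

**Lemma 6.** Let $n^{-1/7}\le\tau\le1$. For each fixed $\mathcal X$ of dimension at most $d$ and each fixed set $J$ of at most $2\tau n$ rows, $\Phi\mathcal X+\mathbb R^J$ is $\tau$-spread with probability at least $1-n^{-4}$.

*Proof.* Write $M_J$ for $M$ with the rows in $J$ set to zero. For $i\notin J$, the distance from $e_i$ to $\Phi\mathcal X+\mathbb R^J$ equals its distance to the range of $M_J$.

The claim is trivial for $\tau\ge1/3$. For $8^{-5}\le\tau<1/3$, at most $2d\le\tau n$ indices outside $J$ are frozen, so it holds surely. It remains to deduce the claim for $\tau^5$ from the claim for $\tau$, where $n^{-1/35}\le\tau\le1/8$. Put $\lambda=2\tau^9\ge1/n$.

*Step 1: deleting rows creates few small singular values.* Let $|J|\le2\tau n$, and apply Lemma 4 to each summand of $M_J$. Given the other columns, $q_j$ has mean at least $(n-|J|-d)/n\ge1/2$, and $\beta_j$ has mean at most $1/n$. The columns are symmetric, so (9) gives
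$$d\ge\mathbb E\,\mathrm{tr}(M_JRM_J^{\rm T})\ge\frac1{16}\sum_j\mathbb E\alpha_j-d.$$
The induction hypothesis for $\mathcal X^{(j)}$ and Lemma 5 give $\mathbb P(q_j<\tau^3/32)\le C\tau^7$. On that event use $u_j^{\rm T}Ru_j\le\|u_j\|^2/\lambda$, and off it use (9). For
$$\nu_J=\lambda\,\mathrm{tr}\,R=\sum_i\frac\lambda{\sigma_i(M_J)^2+\lambda}$$
we obtain $\mathbb E\nu_J\le Cd(\lambda\tau^{-3}+\tau^7)\le\tau^6n/32$.

The quantity $\nu=\sum_i\min\{1,\tau^6\sigma_i(M)^2\}$ likewise has mean at most $\tau^6d\le\tau^6n/32$.

Both are sums of $\lambda^{-1/2}$-Lipschitz functions of singular values. By Mirsky's inequality, changing $\phi_j$ changes them by at most $2\|u_j\|/\sqrt\lambda$. By McDiarmid's inequality, each is below $\tau^6n/16$ except with probability
$$\exp\big(-\tau^{21}n^2/(1024d)\big)\le\exp(-n^{2/5}).$$

*Step 2: many frozen rows would create many small singular values.* Fix $J'$ with $|J'|\le2\tau^5n$. Partition the rows into at most $2/\tau$ groups of size at most $\tau n$. With probability at least $1-n^{-4}$, we have $\nu<\tau^6n/16$, and $\nu_J<\tau^6n/16$ whenever $J$ is the union of $J'$ and one group.

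Suppose that on this event $\Phi\mathcal X+\mathbb R^{J'}$ is not $\tau^5$-spread. Then some group contains a set $S$ of more than $\tau^6n/2$ indices that lie outside $J'$ and are $\tau^5$-frozen. Let $J$ be the union of that group and $J'$, and let $\mathcal V$ be the range of $M_{J'}$.

We have $\sum_{i\in S}\mathrm{dist}^2(e_i,\mathcal V)<\tau^{15}|S|$. So $P_{\mathbb R^S}P_{\mathcal V}$ has at least $|S|/2$ squared singular values that are at least $1-2\tau^{15}$. Take the preimage under $M_{J'}$ of the span of the corresponding right singular vectors. It has dimension greater than $\tau^6n/4$, and on it
$$\|M_Jx\|^2\le2\tau^{15}\|M_{J'}x\|^2\le2\tau^{15}\|Mx\|^2.$$

On a subspace of codimension at most $\nu$ we have $\|Mx\|^2\le\tau^{-6}\|x\|^2$. Hence $\|M_Jx\|^2\le\lambda\|x\|^2$ on a subspace of dimension greater than $3\tau^6n/16$. This forces $\nu_J>3\tau^6n/32$, a contradiction. ∎

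### 9.3 Proof of Lemma 2

Take $\mathcal X=\mathcal Z+\mathrm{span}(z)$ and $\lambda=n^{-1/2}$. Let $\mathcal E_j$ be the event that $\Phi\mathcal X^{(j)}$ is $\tau_l$-spread for every $\tau_l=2^ln^{-1/7}\le1$, $l\ge0$. It depends only on the other columns, and Lemma 6 gives $\mathbb P(\mathcal E_j^c)\le n^{-3}$.

Write $\mathbb E_j$ for expectation over $\phi_j$. On $\mathcal E_j$, Lemma 5 gives
$$\mathbb E_j[\hat q_j^{-2}\mid i_k]\le C\lambda^{-2}\tau_0^7+C\sum_l\tau_l^{-6}\tau_l^7+C\le C.$$
Since $\langle\phi_j,v\rangle^2\le\sum_kv_{i_k}^2$ for every $v$, it follows that
$$\mathbb E_j[\hat q_j^{-2}\phi_j\phi_j^{\rm T}]\preceq(C/n)I\quad\text{on }\mathcal E_j.$$
Off $\mathcal E_j$, the same matrix is at most $\lambda^{-2}I/n=I$.

Fix a unit vector $x\in\mathcal X$. Both $\omega_j^2$ and $\alpha_j\|h_j\|^2$ are at most $n\|u_j\|^2$. Hence (11) and (10) give
$$\mathbb E(w_j^2-w_jp_j)\le\frac Cn\,\mathbb E\big[d\,w_j^2+(u_j^{\rm T}Ru_j)(x^{\rm T}Rx)\big]+\frac{Cd\|u_j\|^2}{n^2}.$$

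Put $\Theta=\|\mathbb ER^2\|<\infty$. We have $\sum w_j^2=\|Rx\|^2$ and $\sum w_jp_j=x^{\rm T}Rx-\lambda\|Rx\|^2$. Cauchy–Schwarz gives $\mathbb E[(\mathrm{tr}\,R)\,x^{\rm T}Rx]\le d\Theta$. Summing over $j$ and writing $y=(1+\lambda)Rx$, we obtain
$$\mathbb E\|y\|^2-\mathbb E\langle x,y\rangle\le C(1+\Theta)d/n.$$
Since $\mathbb EG=I$, Jensen's inequality gives $\mathbb E\langle x,y\rangle\ge1$. Therefore $\mathbb E\|y-x\|^2\le C(1+\Theta)d/n$.

Taking the supremum over $x$ yields $\Theta\le2+C(1+\Theta)d/n$. Thus $\Theta\le5$ when $C_0$ is large. As $y-x=(I-G)Rx$, we conclude that
$$\mathbb E\|(I-G)Rx\|^2\le Cd/n\quad\text{for every unit vector }x\in\mathcal X.\tag{14}$$

If $G$ has an eigenvalue below $\lambda$, then $\|(I-G)R\|_F^2\ge n/16$. By (14), this has probability at most $Cd^2/n^2$. Otherwise $\|(G^{-1}-I)z\|\le2\|(I-G)Rz\|$, and
$$\|P_{\Phi\mathcal Z}\Phi z\|^2=z^{\rm T}Gz-\frac1{z^{\rm T}G^{-1}z}\le z^{\rm T}H(G)z\le\|(G-I)z\|\,\|(G^{-1}-I)z\|.$$
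Cauchy–Schwarz, (7) and (14) complete the proof. ∎
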